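# The Second-Order Cost of Sensing Errors in Unbiased Estimation of the Primary User Duty Cycle

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study unbiased estimation of the duty cycle of a Primary User (PU) with exponential idle and busy times. The data are $N$ sensing decisions in a fixed window, with known error probabilities. Gabran, Pawełczak, Liu and Cabric computed the $1/N$ term that sensing errors add to the mean squared error (MSE) of sample averaging. For uniform sampling, we construct a blind, exactly unbiased estimator that shrinks this term by a factor exponentially small in the window length, up to $O(N^{-3/2})$. The same reduced term appears in a lower bound for all unbiased estimators and all schedules with distinct sampling instants, including adaptive ones. An estimator tuned to the traffic rates attains this bound up to $O(N^{-4/3}\log N)$. For uniform sampling and positive error probabilities, we also show that the Cramér-Rao bound on the duty cycle exceeds its limit by order $(\log N)/N$, and we find the constant.**

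## I. INTRODUCTION

Secondary users in a Dynamic Spectrum Access network choose channels according to how often the licensed PU occupies them. This fraction of time, the duty cycle $u$, must be learned from sensing decisions that contain false alarms and mis-detections. We ask how much accuracy these errors necessarily cost.

Sample averaging was used for exponential on/off traffic in [3]. The closest works to ours are those of Gabran et al. [1], [2]. Theorem 1 of [1] states that the bias-corrected average $\tilde u_a$ of $N$ decisions has MSE

$$V(\tilde u_a)=\operatorname{Var}(\bar z)+\frac{C(0)}{N},\tag{1}$$

where $\bar z$ is the average of the error-free samples, whose variance is given there explicitly. Here we have written

$$C(T)=\frac{ue^{-\lambda_nT}P_m(1-P_m)+(1-u)e^{-\lambda_fT}P_f(1-P_f)}{(1-P_f-P_m)^2},\tag{2}$$

with $\lambda_f,\lambda_n$ the rates of the off- and on-times and $P_f,P_m$ the false alarm and mis-detection probabilities. Only the value $C(0)$ occurs in [1]. That paper also derives the joint Cramér-Rao (CR) bound for error-free samples. For a window of length $T$, its limit as $N\to\infty$ is [1, Eq. (15)]

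$$V_0=\frac{2u(1-u)}{2+\eta},\qquad \eta=(\lambda_f+\lambda_n)T.\tag{3}$$

Under sensing errors, likelihood-based estimation is assessed in [1] by simulation only. The sampling times and the weights of the average are optimized in [2].

Later work corrects occupancy statistics for imperfect sensing [4], [5] or reconstructs the idle and busy periods [6]. Efficient long-window estimation of a two-state process in white noise is treated in [7], and the filtering error of a slowly switching chain is found in [8], [9]. To our knowledge, none of these works determines how closely an unbiased estimator can approach $V_0$ under sensing errors.

Our contribution has three parts. First, for uniform sampling, we replace $C(0)$ in (1) by $C(T)$, up to $O(N^{-3/2})$, with an exactly unbiased estimator that needs no knowledge of the traffic. Note that $C(T)\le e^{-\min(\lambda_f,\lambda_n)T}C(0)$. Second, we prove that $C(T)$ is the optimal constant. At each fixed parameter value, the least MSE over all unbiased estimators and all schedules with distinct instants is

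$$V_N^*=V_0+\frac{C(T)}{N}+O(N^{-4/3}\log N).\tag{4}$$

Third, for uniform sampling and $P_f,P_m>0$, we find the leading correction that sensing errors make to the CR bound on $u$.

## II. SYSTEM MODEL

We use the model of [1]. The PU state $z(t)\in\{0,1\}$, $0\le t\le T$, is a stationary Markov process. It leaves the idle state 0 at rate $\lambda_f>0$ and the busy state 1 at rate $\lambda_n>0$. Its stationary probabilities are $\pi_1=u=\lambda_f/(\lambda_f+\lambda_n)$ and $\pi_0=1-u$, and its transition probabilities are

$$\Pr\nolimits_{ab}(t)=e^{-\eta t/T}\mathbf 1\{a=b\}+(1-e^{-\eta t/T})\pi_b.\tag{5}$$

Let $H$ be the number of state switches in $[0,T]$, and let $\mathcal E=\{H=0\}$. The switches form a subset of a Poisson process of rate $\eta/T$.

A *schedule* consists of instants $0\le t_1<\dots<t_N\le T$, where $t_i$ may be a function of the earlier decisions. Uniform sampling means $t_i=(i-1)T_c$ with $T_c=T/(N-1)$. Write $z_i=z(t_i)$. Given the path and the earlier decisions, the decision $\tilde z_i\in\{0,1\}$ equals 1 with probability $r_{z_i}$, where $r_0=P_f$ and $r_1=1-P_m$. These probabilities are known, and $\Delta=r_1-r_0>0$. Set

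$$X_i=\frac{\tilde z_i-P_f}{\Delta},\qquad \tilde u_a=\frac1N\sum_{i=1}^NX_i,\qquad \sigma_a^2=\frac{r_a(1-r_a)}{\Delta^2},\qquad \sigma^2=\max(\sigma_0^2,\sigma_1^2).$$

For a non-adaptive schedule, the $X_i$ are independent given the path, with means $z_i$ and variances $\sigma_{z_i}^2$.

An estimator $f$ is a real function of the decisions, and $V(f)=E(f-u)^2$. It is *unbiased* if $Ef=u$ for all $\lambda_f,\lambda_n>0$. Since $Ef$ is analytic in the rates, this is equivalent to unbiasedness on any nonempty open set of rates. We denote by $V_N^*$ the infimum of $V(f)$, at given rates, over all schedules and unbiased estimators. This is the locally best variance of Barankin [10], optimized over the schedule.

We also use the path statistics

$$A=\frac1T\int_0^Tz(t)\,dt,\qquad Z=A+w\,[z(0)+z(T)-2A],\qquad w=\frac1{2+\eta}.$$

The statistic $Z$ is the classical best linear estimator of a mean under exponential covariance [11]. If $J$ instants lie one in each of $J$ equal closed subintervals of $[0,T]$, as uniform instants do, then

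$$|\text{average of } z \text{ over these instants}-A|\le H/J.\tag{6}$$

Logarithms are natural. Asymptotic notation refers to $N\to\infty$ with $T,\lambda_f,\lambda_n,P_f,P_m$ fixed.

## III. LOWER BOUNDS FOR THE ESTIMATION OF THE DUTY CYCLE $u$ UNDER SENSING ERRORS

### A. A Bound for Every Sampling Schedule

Let $f^\circ$ equal $\tilde u_a$ on $\mathcal E$ and $Z$ otherwise. This variable is not observable, but every unbiased estimator can be measured against it.

*Theorem 1:* For every $N$, every schedule and every unbiased estimator $f$,

$$V(f)=V_0+E(f-Z)^2\tag{7}$$

and

$$V(f)=V_0+\frac{C(T)}N+E(f-f^\circ)^2.\tag{8}$$

In particular, $V_N^*\ge V_0+C(T)/N$.

*Proof:* See Appendix A. □

The weights $(1-u)e^{-\lambda_fT}$ and $ue^{-\lambda_nT}$ in (2) are the probabilities that the PU stays idle, or stays busy, throughout the window. Thus the bound charges for sensing errors only when the PU does not switch.

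Weighted averages cannot achieve this. If $f=\sum_i v_iX_i$ with $\sum_i v_i=1$ on a non-adaptive schedule, then

$$E(f-Z)^2\ge E\operatorname{Var}(f\mid\text{path})=C(0)\sum_i v_i^2\ge C(0)/N.$$

### B. The CR Bound under Uniform Sampling

Let $V_{u,CR}^{SE}$ be the CR bound on $u$ when $u$ and $\lambda_f$ are estimated jointly from the decisions. It corresponds to the likelihood in [1, Eq. (19)]. Let $D_a$ be the Kullback-Leibler divergence $D(\mathrm{Bernoulli}(r_a)\,\|\,\mathrm{Bernoulli}(r_{1-a}))$.

*Theorem 2:* Assume uniform sampling and $P_f,P_m>0$. Then

$$V_{u,CR}^{SE}=V_0+(G+o(1))\frac{\log N}{N},\qquad G=\frac{2u(1-u)\eta}{(2+\eta)^2}\left(\frac1{D_0}+\frac1{D_1}\right).\tag{9}$$

The least MSE of an unbiased estimator under uniform sampling has the same expansion.

*Proof:* See Appendix B. □

The logarithm comes from estimating $z(0)$ and $z(T)$, because a switch near an edge of the window cannot be detected. The rate and the divergences are those of the filtering results [8], [9], although our proof does not invoke them.

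## IV. ESTIMATION OF THE DUTY CYCLE $u$ USING RUN-CORRECTED AVERAGING

When sampling is dense, an isolated 1 among 0s is most likely a false alarm. Removing suspiciously short periods is a familiar idea (see, e.g., [6]), but it introduces a bias that depends on the unknown traffic. We remove isolated symbols from subsequences of the decisions and cancel the bias exactly. The cancellation uses partial exchangeability in the sense of Diaconis and Freedman [12]. The averaging over subsequences and its orthogonal expansion follow Hoeffding [13].

For a word $x\in\{0,1\}^M$ and a symbol $a$, let $m_a$ be the number of occurrences of $a$, $k_a$ the number of maximal runs of $a$, and $s_a$ the number of these runs that have length one. Define

$$e_a=\begin{cases}\dfrac{k_a(k_a-1)}{m_a-1},&m_a\ge2,\\[2mm] m_a,&m_a\le1,\end{cases}\qquad d(x)=\frac{(s_0-e_0)-(s_1-e_1)}{M}.$$

Every function $g$ on $\{0,1\}^M$ is extended to real arguments multilinearly:

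$$g(v)=\sum_xg(x)\prod_{k:x_k=1}v_k\prod_{k:x_k=0}(1-v_k).$$

With $M=\lfloor\sqrt N\rfloor$, the proposed estimator is

$$\hat u=\tilde u_a+\binom NM^{-1}\sum_{i_1<\dots<i_M}d(X_{i_1},\dots,X_{i_M}).\tag{10}$$

It does not depend on $u$, $\lambda_f$ or $\lambda_n$. The sum can be computed in polynomial time by a forward recursion over the samples that tracks the counts $m_a,k_a,s_a$ and the last two symbols of the word.

### A. The MSE in $\hat u$

*Theorem 3:* Assume uniform sampling and $N\ge4$. Then $\hat u$ is unbiased. With $R=\hat u-\bar z-\mathbf 1_{\mathcal E}(\tilde u_a-\bar z)$,

$$V(\hat u)=\operatorname{Var}(\bar z)+\frac{C(T)}{N}+ER^2,\qquad ER^2\le\frac{c\,(1+\eta)^6}{N^{3/2}},\tag{11}$$

where $c$ depends only on $P_f$ and $P_m$.

*Proof:* See Appendix C. □

Comparing (11) with (1), $\hat u$ has strictly smaller MSE than $\tilde u_a$ for all large $N$, for any traffic parameters, whenever $P_f+P_m>0$. The construction also applies to arbitrarily long windows.

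*Corollary 1:* Split $N=bn$ uniform samples into $b$ consecutive blocks of $n\ge4$ samples, and put $T'=(n-1)T_c$. The average of the $b$ block estimators (10) is unbiased, with MSE at most

$$\operatorname{Var}(\bar z)+\frac1N\left[C(T')+\frac{c\,(1+(\lambda_f+\lambda_n)T')^6}{\sqrt n}\right].$$

*Proof:* See Appendix C. □

The bracket does not depend on $b$. It can be made arbitrarily small by taking $T'$ large and then sampling densely enough.

### B. Attaining the Lower Bound

By Theorem 2, uniform sampling cannot reach the bound of Theorem 1 when $P_f,P_m>0$. Spending a vanishing fraction of the samples on short bursts closes the gap.

*Theorem 4:* For any given rates, there are a non-adaptive schedule and an unbiased estimator $f$ such that, at those rates,

$$V(f)\le V_0+\frac{C(T)}N+O(N^{-4/3}\log N).$$

Hence (4) holds. The schedule does not depend on the rates, and $f$ depends on them only through $w$.

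*Proof:* See Appendix D. □

The estimator remains unbiased if $w$ is chosen wrongly. Some tuning is unavoidable. By (7), a sequence of unbiased estimators with MSE tending to $V_0$ satisfies $f-Z\to0$ in probability. The path laws are mutually absolutely continuous and $Z$ changes with $\eta$, so this cannot hold at two different values of $\eta$.

The assumption of distinct instants is also essential. If independent decisions can be repeated at exactly the same instant, as the optimization in [2] permits, the least MSE is $V_0+O(N^{-2}\log^2N)$. This is shown at the end of Appendix D.

## V. NUMERICAL RESULTS

The table evaluates our constants for $u=0.3$, $\lambda_f=0.9\,\mathrm s^{-1}$ and $P_f=P_m=0.05$, which are values used in [1]. For averaging, $C(0)=0.0586$ at every $T$.

| $T$ (s) | $V_0$ | $C(T)$ | $C(T)/C(0)$ | $G$ |
|---|---|---|---|---|
| 1 | 0.0840 | $1.88\times10^{-2}$ | 0.321 | 0.0380 |
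| 2 | 0.0525 | $7.05\times10^{-3}$ | 0.120 | 0.0297 |
| 5 | 0.0247 | $4.6\times10^{-4}$ | $7.8\times10^{-3}$ | 0.0165 |
| 10 | 0.0131 | $5.1\times10^{-6}$ | $8.6\times10^{-5}$ | 0.0093 |

These entries are evaluations of the formulas, not simulations. We have not optimized the remainder in (11), and we claim no gain at small $N$.

## VI. CONCLUSIONS

For a fixed window, known error probabilities and distinct sampling instants, we determined the least MSE of unbiased duty cycle estimation through order $1/N$. Its sensing error term is $C(T)/N$, which is exponentially smaller in $T$ than the term $C(0)/N$ of averaging. Under uniform sampling, a blind estimator achieves the same reduction relative to the error-free average. For uniform sampling with both kinds of error present, we also found the leading correction to the CR bound. The lower bounds do not apply to biased estimators, and the corresponding questions for $\lambda_f$ and $\lambda_n$ are not addressed here.

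## APPENDIX A

*Proof of Theorem 1:* Let $n_{ab}$ count the switches from $a$ to $b$. The likelihood of the path is

$$\pi_{z(0)}\,\lambda_f^{n_{01}}\lambda_n^{n_{10}}\exp\{-\lambda_fT(1-A)-\lambda_nTA\}.$$

Move the rates along the curve $(\lambda_fe^s,\lambda_ne^{-s})$. At $s=0$ we have $du/ds=2u(1-u)=(2+\eta)V_0$. Since $n_{01}-n_{10}=z(T)-z(0)$ and $\lambda_fT=u\eta$, the score is

$$2(z(0)-u)+z(T)-z(0)+\eta(A-u)=(2+\eta)(Z-u).\tag{12}$$

The law of the decisions given the path does not depend on $s$. As $f$ is bounded and $H$ has all exponential moments, we may differentiate $Ef=u$ under the expectation. This gives $E[f(Z-u)]=V_0$. With $w$ held fixed, $Z$ also has mean $u$ for all rates, so $E[Z(Z-u)]=V_0$. Hence $\operatorname{Var}Z=V_0$, and $f-Z$ is orthogonal to $Z-u$. This proves (7), without using that the instants are distinct.

Next fix $u$ and let $\eta\to\infty$. Each decision word $y\in\{0,1\}^N$ determines $N$ distinct instants. By (5), its probability tends to $r^{|y|}(1-r)^{N-|y|}$, where $r=P_f+\Delta u$ and $|y|=\sum_i y_i$. Under this limit law both $f$ and $\tilde u_a$ have mean $u$, so

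$$\sum_y\,[f(y)-\tilde u_a(y)]\,r^{|y|}(1-r)^{N-|y|}=0\qquad\text{for all }r\in(r_0,r_1).$$

The polynomials $r^k(1-r)^{N-k}$ are linearly independent. Therefore $f-\tilde u_a$ sums to zero on each set $\{|y|=k\}$.

Return to the given rates. On the event $z(\cdot)\equiv a$, the decisions are i.i.d. Bernoulli$(r_a)$ for any schedule. Since $\tilde u_a$ is a function of $|y|$, the variables $f-\tilde u_a$ and $\tilde u_a-a$ are orthogonal on this event. Thus

$$E[(f-a)^2\mid z\equiv a]=\frac{\sigma_a^2}{N}+E[(f-\tilde u_a)^2\mid z\equiv a].\tag{13}$$

On this event $Z=a$. Its probability is $(1-u)e^{-\lambda_fT}$ for $a=0$ and $ue^{-\lambda_nT}$ for $a=1$. Substituting (13) in (7) gives (8). □

## APPENDIX B

*Proof of Theorem 2:* Put $\varphi=u(1-u)\eta=\pi_0\lambda_fT=\pi_1\lambda_nT$. The Fisher matrix is invertible, because the pair $EX_1=u$, $EX_1X_2=u^2+u(1-u)e^{-\lambda_fT_c/u}$ has a nonsingular Jacobian in $(u,\lambda_f)$.

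Let $F=E[Z\mid\tilde z_1,\dots,\tilde z_N]$ and $\mu_N=E(F-Z)^2$. By (12), the score of the decisions along the curve of Appendix A is $(2+\eta)(F-u)$. The joint CR bound is at least the CR bound of this submodel. So every unbiased $f$ satisfies

$$V(f)\ge V_{u,CR}^{SE}\ge\frac{V_0^2}{\operatorname{Var}F}=\frac{V_0^2}{V_0-\mu_N}\ge V_0+\mu_N.\tag{14}$$

It suffices to bound the two ends of (14).

*Upper bound.* Let $L=\lceil\log^2N\rceil$. Starting from sample $i$, add up the log-likelihood ratios of busy against idle until the sum leaves $(-\log N,\log N)$. This is Wald's sequential test. Set $\psi_i=1$ if the sum exits upward within $L$ samples, and $\psi_i=0$ otherwise.

Suppose the state is frozen at $a$, and let $\tau$ be the untruncated stopping time. The increments are bounded and drift in the correct direction at rate $D_a$. Hence:

- the exit is on the wrong side with probability at most $1/N$, by the maximal inequality for the likelihood ratio;
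- $E\tau\le(\log N)/D_a+O(1)$, by Wald's identity;
- $\Pr(\tau>L)=O(1/N)$, by Hoeffding's inequality.

Realize the decisions as $\mathbf 1\{U_i\le r_{z_i}\}$ and the frozen decisions as $\mathbf 1\{U_i\le r_{z_1}\}$, with i.i.d. uniform $U_i$ independent of the path. If $\psi_1\ne z_1$, then the frozen test errs, or $\tau>L$, or the PU switches before sample $\tau$. Given $z_1$, the time $\tau$ is independent of the path. It follows that

$$\Pr(\psi_1\ne z_1)\le\varphi\left(\frac1{D_0}+\frac1{D_1}\right)\frac{\log N}N+O(1/N).\tag{15}$$

Let $\bar\psi$ be the average of $\psi_1,\dots,\psi_{N-L+1}$. Define $\psi'_i$ and $\bar\psi'$ in the same way with time reversed. By stationarity,

$$f=\tilde u_a+w(\psi_1-\bar\psi)+w(\psi'_N-\bar\psi')$$

is unbiased. Moreover,

$$f-Z=w(\psi_1-z_1)+w(\psi'_N-z_N)+(\tilde u_a-A)-w(\bar\psi-A)-w(\bar\psi'-A).$$

The last three terms have second moments $O(1/N)$. For $\tilde u_a-A$ this follows from (6). For the other two, at most $LH$ test windows contain a switch. The fraction of windows that contain no switch and yield a wrong output lies in $[0,1]$ and has mean $O(1/N)$. Finally, the average of the corresponding $z_i$ is within $O((L+H)/N)$ of $A$.

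By reversibility, (15) also holds for $\psi'_N$. For $N>2L$, conditioning on $z_{N-L+1}$ gives

$$\Pr(\psi_1\ne z_1,\ \psi'_N\ne z_N)\le\frac{\Pr(\psi_1\ne z_1)\Pr(\psi_N'\ne z_N)}{\min(u,1-u)}=o(1/N).$$

By the triangle inequality in $L^2$ and (7), $V(f)\le V_0+(G+o(1))(\log N)/N$. In particular, (14) gives $\mu_N=O((\log N)/N)$.

*Lower bound.* Fix $\varepsilon\in(0,w)$ and $a\in\{0,1\}$, and let $\ell=\lfloor(1-\varepsilon)(\log N)/D_a\rfloor$. Let $\mathcal B_a$ be the event that $z(0)=a$ and exactly one switch occurs in $[0,\ell T_c]$. Then $\Pr(\mathcal B_a)=(1+o(1))\varphi\ell/N$.

For a path $\omega\in\mathcal B_a$, let $\omega'$ equal $1-a$ on $[0,\ell T_c]$ and agree with $\omega$ afterwards. Both $z(0)$ and $A$ move in the same direction and have positive coefficients in $Z$, so $|Z(\omega)-Z(\omega')|\ge w$. Given $\mathcal B_a$, the law of $\omega'$ is the path law conditioned on $\mathcal B'=\{z=1-a\text{ on }[0,\ell T_c]\}$, and $\Pr(\mathcal B')\to\pi_{1-a}$.

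Under $\omega$, the log-likelihood ratio of the decisions for $\omega$ against $\omega'$ is a sum of at most $\ell$ i.i.d. bounded terms of mean $D_a$. By Chebyshev's inequality, it is at most $(1-\varepsilon/2)\log N$ with probability $1-o(1)$, uniformly in $\omega$. Changing measure and averaging over $\omega$,

$$\Pr\big(|F-Z(\omega')|>\varepsilon\mid\mathcal B_a\big)\le o(1)+N^{1-\varepsilon/2}\frac{\mu_N}{\varepsilon^2\Pr(\mathcal B')}=o(1).$$

Hence $E[(F-Z)^2;\mathcal B_a]\ge(1-o(1))(w-\varepsilon)^2\Pr(\mathcal B_a)$.

The same holds for the two time-reversed events at $T$. The four events overlap with probability $O(N^{-2}\log^2N)$, and $|F-Z|\le1$. Summing, and then letting $\varepsilon\to0$, gives $\mu_N\ge(G-o(1))(\log N)/N$. □

## APPENDIX C

*Proof of Theorem 3:* Let $S=\{i_1<\dots<i_M\}$ be a uniform $M$-subset of $\{1,\dots,N\}$, independent of everything else. Write $E_S$ for the average over $S$, and $z_S,X_S$ for the selected subsequences. By multilinearity,

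$$E[\hat u-\bar z\mid\text{path}]=E_S\,d(z_S)=:\delta.$$

*Step 1: Exact cancellation.* We show that

$$E[\delta\mid z_1,z_N,\bar z]=0.\tag{16}$$

Put two words in the same class if they share $x_1,k_0,k_1,m_0,m_1$. For a uniform word in a class, the lengths of the runs of $a$ form a uniform composition of $m_a$ into $k_a$ parts. If $m_a\ge2$, a given part equals 1 with probability $(k_a-1)/(m_a-1)$. So $e_a$ is the class average of $s_a$, and $d$ sums to zero on every class.

For real $t$, let $Q_{ab}=\Pr_{ab}(T_c)e^{tb}$. Then

$$E\big[e^{tN\bar z};\,z_1=a,\ z_N=b,\ z_S=x\mid S\big]=\pi_ae^{ta}\,(Q^{i_1-1})_{ax_1}(Q^{N-i_M})_{x_Mb}\prod_{k=1}^{M-1}(Q^{i_{k+1}-i_k})_{x_kx_{k+1}}.$$

Given $i_1$ and $i_M$, the gaps $i_{k+1}-i_k$ are exchangeable. Words in one class have the same first symbol, last symbol and transition counts. Hence the average of this expression over $S$ is constant on each class. Therefore $E[e^{tN\bar z}\delta;\,z_1=a,z_N=b]=0$ for all $t$, which is (16).

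Consequently $\hat u$ is unbiased, and $V(\hat u)=\operatorname{Var}(\bar z)+E(\hat u-\bar z)^2$. Now $R=\hat u-\tilde u_a$ on $\mathcal E$ and $R=\hat u-\bar z$ elsewhere. Applying (13) to $\hat u$ gives

$$E(\hat u-\bar z)^2=\frac{C(T)}N+ER^2.\tag{17}$$

This proves the identity in (11). It remains to bound $ER^2$.

*Step 2: Reduction to a few flipped symbols.* Let $\chi=\mathbf 1\{z_1=\dots=z_N\}$ and $R'=\hat u-\bar z-\chi(\tilde u_a-\bar z)$. If $\chi\ne\mathbf 1_{\mathcal E}$, some sampling interval contains at least two switches. This has probability at most $\eta^2/(2(N-1))$, so

$$E(R-R')^2\le\sigma^2\eta^2/N^2.\tag{18}$$

Write $x=z_S$, let a bar denote the average of a word, and define

$$\rho(y)=d(y)+(1-\chi)(\bar y-\bar x).$$

Then $R'=E_S\,\rho(X_S)$. For $B\subset S$, let $x^B$ be $x$ with the entries indexed by $B$ flipped. Expanding in $\xi_i=X_i-z_i$,

$$\rho(X_S)=\sum_{I\subset S}c_{S,I}\prod_{i\in I}\xi_i,\qquad c_{S,I}=\pm\sum_{B\subset I}(-1)^{|B|}\rho(x^B).$$

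Given the path, the products $\prod_{i\in I}\xi_i$ are orthogonal and have second moments at most $\sigma^{2|I|}$. Also $\Pr(I\subset S)\le(M/N)^{|I|}\le M^{-|I|}$. Put $\gamma=2\sigma^2/M$. Two applications of the Cauchy-Schwarz inequality give

$$\begin{aligned}E[R'^2\mid\text{path}]&\le\sum_I\sigma^{2|I|}\big(E_S[\mathbf 1\{I\subset S\}c_{S,I}]\big)^2\le E_S\sum_{I\subset S}\Big(\frac{\sigma^2}{M}\Big)^{|I|}c_{S,I}^2\\&\le E_S\sum_{I\subset S}\gamma^{|I|}\sum_{B\subset I}\rho(x^B)^2\le(1+\gamma)^M\,E_S\sum_{B\subset S}\gamma^{|B|}\rho(x^B)^2.\end{aligned}$$

Let $B_j$ be an independent uniform $j$-subset of the $M$ positions of $x$. Then

$$ER'^2\le e^{2\sigma^2}\sum_{j=0}^M\frac{(2\sigma^2)^j}{j!}\,E\rho(x^{B_j})^2.\tag{19}$$

*Step 3: Cells.* By (5), the samples can be generated as follows. Cut each of the $N-1$ gaps independently with probability $1-e^{-\eta/(N-1)}$. Give each resulting cell an independent Bernoulli$(u)$ value. Let $K$ be the number of cells, and $\nu$ the smallest number of elements of $S$ in a cell. Since $K-1$ is binomial with mean at most $\eta$, we have $EK^6\le c_0(1+\eta)^6$ for an absolute constant $c_0$. We claim that

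$$E[(\nu+1)^{-2}\mid K]\le4K^2/M.\tag{20}$$

For $K=1$ this is clear, as $\nu=M$. For $K\ge2$, the cell lengths are exchangeable given $K$, so all cell counts have the same law as the first one, $\nu_1$. Set $i_0=0$ and $i_{M+1}=N+1$. Then $\nu_1=m$ exactly when the length of the first cell lies in $[i_m,i_{m+1})$. Each value of that length has conditional probability at most $(K-1)/(N-1)$, and $E(i_{m+1}-i_m)=(N+1)/(M+1)$. Thus $\Pr(\nu_1=m\mid K)\le2K/M$. Summing over the $K$ cells and using $\sum_{m\ge0}(m+1)^{-2}<2$ proves (20).

*Step 4: The effect of $j$ flips.* Let $y=x^B$ with $|B|=j$. The word $y$ has at most $K+2j$ runs, and $s_a,e_a\in[0,k_a]$. Hence, in all cases,

$$M|\rho(y)|\le K+3j.\tag{21}$$

Call $B$ *separated* if its positions are at least 3 apart and, for each $k\in B$, the positions $k-2,\dots,k+2$ lie in one run of $x$. At most $4K$ positions violate the second condition. Two distinct random positions violate the first with probability at most $8/M$. So, given $S$, the cells and their values,

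$$\Pr(B_j\text{ is not separated})\le4j(K+j)/M.\tag{22}$$

Suppose $\nu\ge2$ and $B$ is separated. Then $x$ has no run of length one, and the runs of length one in $y$ are exactly the flipped positions. Therefore $m_1(y)-s_1(y)+s_0(y)=m_1(x)$, and

$$M\rho(y)=e_1(y)-e_0(y)-\chi\,[m_1(y)-m_1(x)].$$

If the symbol $a$ occurs in $x$, then $m_a(y)\ge m_a(x)/2\ge\nu/2$. It follows that

$$0\le e_a(y)\le\frac{k_a(y)^2}{m_a(y)}\le\frac{2(K+2j)^2}{\nu}.$$

If $\chi=0$, both symbols occur in $x$, because every cell is sampled. If $\chi=1$ with common value $a$, then $e_{1-a}(y)=m_{1-a}(y)=j$, so $M|\rho(y)|=e_a(y)$. In both cases $M|\rho(y)|\le2(K+2j)^2/\nu$.

Using (21) when $\nu\le1$ or $B$ is not separated, we obtain in every case

$$M^2\rho(y)^2\le\frac{9(K+3j)^4}{(\nu+1)^2}+(K+3j)^2\,\mathbf 1\{B\text{ is not separated}\}.$$

By (20) and (22),

$$E\rho(x^{B_j})^2\le40(1+3j)^4\,EK^6/M^3.$$

Substitute this in (19). The resulting series in $j$ converges and depends only on $\sigma$. Since $M\ge\sqrt N/2$, the bound in (11) follows with the help of (18). □

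*Proof of Corollary 1:* Let $W_i$ be the estimate from block $i$ minus the error-free average of that block. Given the path, the $W_i$ are independent, with means $\delta_i$ that depend only on their own blocks. By (16) and the Markov property, $\delta_i$ has mean zero given the two end samples and the average of its block together with all samples outside it. Thus the $W_i$ have mean zero and are orthogonal to each other and to $\bar z-u$. The MSE is therefore $\operatorname{Var}(\bar z)+EW_1^2/b$. Apply (17) and (11) to one block. □

## APPENDIX D

*Proof of Theorem 4:* For large $N$, put

$$n=\lceil4\Delta^{-2}\log N\rceil,\qquad J=\lceil N^{2/3}\rceil,\qquad N'=N-Jn,\qquad \beta=T/N^2.$$

Take $N'$ uniform samples on $[0,T]$. For $j=1,\dots,J$, add a burst of $n$ equally spaced samples in $[\theta_j,\theta_j+\beta]$, where $\theta_j=(j-1)(T-\beta)/(J-1)$. If a burst instant coincides with a uniform instant, one decision serves both purposes and an unused instant is added elsewhere.

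Let $\psi_j=1$ if the average of the $X_i$ in burst $j$ exceeds $1/2$, and $\psi_j=0$ otherwise. A burst contains a switch with probability at most $\eta/N^2$. If it contains none, Hoeffding's inequality shows that $\psi_j$ differs from the PU state with probability at most $e^{-n\Delta^2/2}\le N^{-2}$.

Let $\hat u_g$, $\tilde u_g$, $\bar z_g$ and $R_g$ be the quantities $\hat u$, $\tilde u_a$, $\bar z$ and $R$ computed from the $N'$ uniform samples. Let $\bar\psi$ be the average of the $\psi_j$, and define

$$f=\hat u_g+w(\psi_1+\psi_J-2\bar\psi).$$

The bursts are translates of one another, so all $\psi_j$ have the same mean. Hence $f$ is unbiased for every $w$. Since $f^\circ=Z+\mathbf 1_{\mathcal E}(\tilde u_a-z(0))$,

$$\begin{aligned}f-f^\circ={}&R_g+(\bar z_g-A)+\mathbf 1_{\mathcal E}(\tilde u_g-\tilde u_a)\\&+w(\psi_1-z(0))+w(\psi_J-z(T))-2w(\bar\psi-A).\end{aligned}$$

The second moments of these terms are bounded as follows.

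- For $R_g$, Theorem 3 gives $O(N^{-3/2})$.
- For $\bar z_g-A$, (6) gives $O(N^{-2})$.
- For $\mathbf 1_{\mathcal E}(\tilde u_g-\tilde u_a)$, the decisions are i.i.d. on each constant path, which gives at most $\sigma^2(1/N'-1/N)=O(N^{-4/3}\log N)$.
- For the two endpoint terms, the burst error bound gives $O(N^{-2})$.
- For $\bar\psi-A$, note that $\theta_j\in[(j-1)T/J,\,jT/J]$. The burst error bound and (6) give $O(N^{-2}+J^{-2})=O(N^{-4/3})$.

Thus $E(f-f^\circ)^2=O(N^{-4/3}\log N)$, and (8) completes the proof. □

Finally, suppose that repeated instants are allowed. Take $n$ decisions at each of $J=\lfloor N/n\rfloor$ uniform instants. Then $\psi_j$ is itself a sensing decision, with known error probabilities at most $N^{-2}$. Correct its bias as in the definition of $X_i$, and call the result $Y_j$. The estimator $\bar Y+w(Y_1+Y_J-2\bar Y)$ is unbiased, and by (6) it is within $O(1/J)$ of $Z$ in $L^2$. Since (7) holds for repeated instants, the least MSE lies between $V_0$ and $V_0+O(N^{-2}\log^2N)$.
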